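# STAIRCASES AND THE NUMBER OF MULTIPLIERS IN KUHN–TUCKER CONDITIONS FOR EFFICIENCY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under a constraint qualification and a closedness assumption, a theorem of Luu and Nguyen gives a multiplier with positive objective weights for each closed convex subcone of the tangent cone to a set constraint. We ask how many different multipliers are needed when the tangent cone is a union of branches, built from convex pieces whose admissible combinations form a finite simplicial complex. Linear examples give a lower bound in terms of a configuration in the complex, called a staircase. We prove that it is the only obstruction. For fixed numbers of objectives and active constraints, and in the worst case over the data and the pieces, boundedly many multipliers serve all branches if and only if staircases have bounded length. For matroids we obtain an explicit bound, which is attained.

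## 1. INTRODUCTION

When the tangent cone to a set constraint is not convex, one Lagrange multiplier seldom works in all tangent directions. Extending a result of Maeda [15], Luu and Nguyen [14, Theorem 5.1] therefore fix a closed convex subcone $K$ and find a multiplier, with positive weights on all objectives, that works on $K$. The multiplier depends on $K$, and the number of maximal subcones may be exponential in the dimension. It is natural to ask when the theorem can be improved so that all multipliers come from a short list.

For scalar programs with complementarity constraints, Scheel–Scholtes [18] obtain a single multiplier under linear independence, and Pang–Fukushima [16] simplify the branchwise conditions under further qualifications. Benko–Gfrerer [4] use a few convex subcones, and Harder [11] combines the branch multipliers into one. Both obtain conditions that are in general weaker than stationarity on every branch. On the geometric side, the closest results are Lovász's colorful Helly theorem [3] and its matroid versions by Kalai–Meshulam [12] and Kim–Lew [13]. In our setting they give one multiplier that works on some branch and on many pieces, but no list for all branches.

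We treat an arbitrary finite pattern $\Gamma$ of admissible combinations of convex pieces. This covers overlapping complementarity constraints [9] and partitioned cardinality constraints [5]. Let $d+1\geqslant2$ be the total number of objectives, active inequalities and equalities. Let $N_d(\Gamma)$ be the worst-case length of the list, over all data and pieces satisfying the hypotheses of [14] on each branch. We prove that
$$\frac{s_d(\Gamma)}{d}\leqslant N_d(\Gamma)\leqslant\Phi\big(d,s_d(\Gamma)\big),$$
where $s_d(\Gamma)$ is the length of the longest staircase in $\Gamma$. The lower bound is attained for some patterns, and for all patterns when $d=1$. For $d\geqslant2$ the function $\Phi$ comes from Ramsey's theorem and is very large. It depends, however, neither on the space nor on the number of pieces.

Section 2 fixes the setting. Section 3 proves the two bounds for systems of convex sets, and Section 4 proves a sharp bound for matroids. Section 5 translates these results into statements on multipliers.

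## 2. PRELIMINARIES

Let $X$ be a normed space and $C\subset X$. For $f:X\to\mathbb R^p$, $g:X\to\mathbb R^q$ and $h:X\to\mathbb R^r$, consider
$$\min f(x)\quad\text{subject to}\quad g(x)\leqslant0,\quad h(x)=0,\quad x\in C.\tag{VP}$$
A feasible point $\bar x$ is *locally efficient* if no feasible $x$ near $\bar x$ has $f(x)\leqslant f(\bar x)$ and $f(x)\ne f(\bar x)$. We write $I(\bar x)$ for the set of active inequalities, $T(C;\bar x)$ for the contingent cone, and $K^*$ for the dual of a cone $K$. All functions are assumed Hadamard differentiable at $\bar x$, and all derivatives are taken there.

Let $Q^i$ be the set of feasible $x$ with $f_k(x)\leqslant f_k(\bar x)$ for all $k\neq i$. The hypotheses of [14] are the following, the second one concerning a closed convex cone $K$.

(A) Every $v\in T(C;\bar x)$ with $\nabla f\,v\leqslant0$, $\nabla g_j\,v\leqslant0$ $(j\in I(\bar x))$ and $\nabla h\,v=0$ belongs to $\bigcap_{i=1}^pT(Q^i;\bar x)$.

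(B) For each $i$, the set
$$K^*-\operatorname{cone}\{\nabla f_k\ (k\ne i),\ \nabla g_j\ (j\in I(\bar x)),\ \pm\nabla h_\ell\ (\ell=1,\dots,r)\}$$
is weakly* closed, where cone denotes the generated convex cone.

A *multiplier* is an element of
$$\Lambda=\Big\{(\lambda,\mu,\nu)\in\mathbb R^p\times\mathbb R^{I(\bar x)}\times\mathbb R^r:\ \lambda_k>0\ \ \forall k,\ \ \sum_k\lambda_k=1,\ \ \mu\geqslant0\Big\}.$$
This convex set has dimension $d=p+|I(\bar x)|+r-1$, and we assume $d\geqslant1$. A multiplier *serves* $K$ if
$$\sum_k\lambda_k\nabla f_k+\sum_{j\in I(\bar x)}\mu_j\nabla g_j+\sum_\ell\nu_\ell\nabla h_\ell\in K^*.$$

**Proposition 2.1** [14, Theorem 5.1]. *If $\bar x$ is locally efficient and* (A) *holds, then every closed convex cone $K\subset T(C;\bar x)$ satisfying* (B) *is served by a multiplier.*

The statement in [14] assumes Gâteaux differentiability, but its proof uses Hadamard derivatives. This is the reason for our assumption.

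A *pattern* on a nonempty finite set $E$ is a family $\Gamma$ of subsets of $E$ that contains the singletons and is closed under taking subsets. We call (VP) *$\Gamma$-regular* at $\bar x$ if $\bar x$ is locally efficient, (A) holds, and closed convex cones $K_0$ and $K_e$ $(e\in E)$ are given such that
$$T(C;\bar x)=\bigcup_{S\in\Gamma}K_S,\qquad K_S=\operatorname{cl}\Big(K_0+\sum_{e\in S}K_e\Big),$$
and every $K_S$ with $S\in\Gamma$ satisfies (B). The cones $K_e$ are the *pieces* and the cones $K_S$ are the *branches*.

Define $N_d(\Gamma)$ as the least $N$ such that every $\Gamma$-regular problem with $\dim\Lambda=d$ has a list of at most $N$ multipliers in which each branch is served by some member. Proposition 2.1 gives $N_d(\Gamma)\leqslant|\Gamma|$.

Besides the theorems of Helly, Ramsey and Brouwer, we use four known results.

**Proposition 2.2** (Lovász, see [3]). *If each of $d+1$ finite families of convex sets in $\mathbb R^d$ has empty intersection, one can choose a member from each family so that the chosen sets have empty intersection.*

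**Proposition 2.3** (Alon–Kleitman [2]). *For $n\geqslant d+1$ there is a number $c(n,d)\geqslant n$ with the following property. If no set of at most $c(n,d)$ points meets all members of a finite family of nonempty compact convex sets in $\mathbb R^d$, then the family has $n$ members no $d+1$ of which have a common point.*

**Proposition 2.4** (Frankl [10]). *Let $V_i,U_i$ $(i=1,\dots,N)$ be sets with $|V_i|\leqslant a$ and $|U_i|\leqslant b$. If $V_i\cap U_i=\emptyset$ for all $i$ and $V_i\cap U_l\ne\emptyset$ for $i<l$, then $N\leqslant\binom{a+b}b$.*

**Proposition 2.5** (see [6]). *The complex of independent sets of a matroid of rank $k\geqslant1$ is $(k-2)$-connected.*

## 3. STAIRCASES AND PIERCING NUMBERS

A *$\Gamma$-system* in $\mathbb R^d$ consists of a compact convex set $\Omega$ and compact convex sets $M_e\subset\Omega$ $(e\in E)$ such that
$$M_S:=\Omega\cap\bigcap_{e\in S}M_e\neq\emptyset\qquad\text{for all }S\in\Gamma .$$
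It is *polyhedral* if all these sets are polytopes. Its *piercing number* is the least size of a set meeting every $M_S$ with $S\in\Gamma$.

A *$d$-staircase of length $t$* in $\Gamma$ is an array of elements $e_{\alpha j}\in E$ $(\alpha=0,\dots,d;\ j=1,\dots,t)$, with repetitions allowed, such that
$$\{e_{0j},e_{1j},\dots,e_{dj}\}\in\Gamma\qquad(j=1,\dots,t),\tag{1}$$
$$\{e_{0j_0},e_{1j_1},\dots,e_{dj_d}\}\notin\Gamma\qquad(j_0<j_1<\dots<j_d).\tag{2}$$
Let $s_d(\Gamma)$ be the largest length of a $d$-staircase. It is finite by Theorem 3.1. For $d=1$, staircases are the semi-ladders of [8] for the relation $\{e,e'\}\notin\Gamma$.

**Theorem 3.1.** *If $\Gamma$ has a $d$-staircase of length $t$, then some polyhedral $\Gamma$-system in $\mathbb R^d$ has piercing number at least $t/d$.*

*Proof.* Let $\Omega=\{z\in\mathbb R_+^{d+1}:z_0+\dots+z_d=1\}$, regarded as a subset of $\mathbb R^d$. Put $\rho=d^2+1$ and $w_{\alpha j}(z)=z_\alpha\rho^{\alpha j}$. Define
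$$P_{\alpha j}=\Big\{z\in\Omega:\ w_{\alpha j}(z)\leqslant\sum_{\beta\ne\alpha}w_{\beta j}(z)\Big\},\qquad M_e=\Omega\cap\bigcap_{(\alpha,j):\,e_{\alpha j}=e}P_{\alpha j}.$$
These inequalities say that one term of a polynomial does not outweigh the others, as in the lopsidedness test of [17].

We first show that $M_S\ne\emptyset$ for $S\in\Gamma$. Set $k_0=0$. For $\alpha=0,\dots,d$, let $k_{\alpha+1}$ be the least $j$ with $k_\alpha<j\leqslant t$ and $e_{\alpha j}\in S$, or $t+1$ if there is none. By (2), $k_{d+1}=t+1$. Choose $z\in\Omega$ with $z_\alpha$ proportional to $\rho^{-(k_1+\dots+k_\alpha)}$, so that
$$w_{\alpha j}(z)=\rho^{\,j-k_\alpha}\,w_{\alpha-1,j}(z)\qquad(1\leqslant\alpha\leqslant d).$$
Suppose that $e_{\alpha j}\in S$. Then $j\leqslant k_\alpha$ or $j\geqslant k_{\alpha+1}$. In the first case $\alpha\geqslant1$ and $w_{\alpha j}\leqslant w_{\alpha-1,j}$. In the second case $\alpha<d$ and $w_{\alpha j}\leqslant w_{\alpha+1,j}$. In both cases $z\in P_{\alpha j}$, and hence $z\in M_S$.

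Now let $S_j\in\Gamma$ be the set of entries in column $j$. It suffices to show that any $z\in\Omega$ lies in at most $d$ of the sets $M_{S_j}$. Call $\alpha$ *large at $j$* if
$$w_{\alpha j}(z)\geqslant\frac1d\max_\beta w_{\beta j}(z).$$
Let $a_j$ and $b_j$ be the least and the greatest index that is large at $j$. If $z\in M_{S_j}$, the maximal term is at most the sum of the other $d$ terms. So at least two indices are large, and $a_j<b_j$.

Moreover, $b_j\leqslant a_l$ whenever $j<l$. Otherwise, with $\beta=a_l<\gamma=b_j$, we have $z_\beta,z_\gamma>0$ and
$$d\geqslant\frac{w_{\gamma l}(z)}{w_{\beta l}(z)}=\rho^{(\gamma-\beta)(l-j)}\,\frac{w_{\gamma j}(z)}{w_{\beta j}(z)}\geqslant\frac\rho d>d.$$
Thus, along the columns $j$ with $z\in M_{S_j}$, the numbers $a_j$ increase strictly and lie in $\{0,\dots,d-1\}$. There are at most $d$ such columns. $\square$

We next prove that a large piercing number always produces a long staircase.

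**Theorem 3.2.** *For all $d,s\geqslant1$ there is a number $\Phi(d,s)$ such that, if $s_d(\Gamma)\leqslant s$, every $\Gamma$-system in $\mathbb R^d$ has piercing number at most $\Phi(d,s)$. One can take $\Phi(1,s)=s$.*

*Proof.* Let first $d=1$, and suppose the piercing number is $t\geqslant2$. For compact intervals the piercing number equals the largest number of pairwise disjoint members. So there are disjoint intervals $M_{S_1},\dots,M_{S_t}$, listed from left to right, with $\emptyset\ne S_j\in\Gamma$. Choose $e_{0j},e_{1j}\in S_j$ so that $M_{e_{0j}}$ has the same right endpoint as $M_{S_j}$, and $M_{e_{1j}}$ has the same left endpoint. For $j<l$ we get $M_{e_{0j}}\cap M_{e_{1l}}=\emptyset$, whence $\{e_{0j},e_{1l}\}\notin\Gamma$. This is a staircase, so $t\leqslant s$.

For general $d$, put $t=s+1$ and $\Phi(d,s)=c(n,d)$, where $n=n(d,t)$ is specified in Step 2. We suppose that the piercing number exceeds $c(n,d)$ and construct a staircase of length $t$.

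*Step 1: small witnesses of emptiness.* By Proposition 2.3 there are $S_1,\dots,S_n\in\Gamma$ such that no $d+1$ of the sets $M_{S_i}$ meet. Call a strictly increasing sequence $J=(J(0),\dots,J(d))$ in $\{1,\dots,n\}$ a *tuple*. For each tuple, Helly's theorem gives elements $e_0(J),\dots,e_d(J)$ and positions $\pi_\beta(J)\in\{0,\dots,d\}$ with
$$e_\beta(J)\in S_{J(\pi_\beta(J))},\qquad\bigcap_{\beta=0}^dM_{e_\beta(J)}=\emptyset.\tag{3}$$

*Step 2: a homogeneous set of indices.* The *order type* of a real matrix is the list of relations $<,=,>$ between its entries. If $n$ is large enough in terms of $d$ and $t$, there is $H\subset\{1,\dots,n\}$ with $|H|=t(d+1)^2$ such that, for tuples from $H$:

(a) each $\pi_\beta(J)$ has a value $\pi_\beta$ independent of $J$;

(b) for each $(\beta_0,\dots,\beta_d)$, whether $\{e_{\beta_0}(J_0),\dots,e_{\beta_d}(J_d)\}$ belongs to $\Gamma$ depends only on the order type of the matrix with rows $J_0,\dots,J_d$.

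Indeed, the matrices of a fixed order type with $k$ distinct entries correspond to the $k$-subsets of $\{1,\dots,n\}$. We apply Ramsey's theorem once for (a) and once for each order type. The numbers of colors and of order types depend only on $d$.

Call a matrix *separated* if every entry of a row is less than every entry of the next row. Take tuples $J_0,\dots,J_d$ from $H$ forming a separated matrix. By (3) and Proposition 2.2, there are $\beta_0,\dots,\beta_d$ with $\bigcap_\alpha M_{e_{\beta_\alpha}(J_\alpha)}=\emptyset$. Fix them, and write $u_\alpha=e_{\beta_\alpha}$ and $\gamma_\alpha=\pi_{\beta_\alpha}$.

Let $Y$ be any real $(d+1)\times(d+1)$ matrix with strictly increasing rows. Choose tuples $J_0,\dots,J_d$ from $H$ forming a matrix of the same order type, and call $Y$ *good* if $\{u_0(J_0),\dots,u_d(J_d)\}\in\Gamma$. By (b), this does not depend on the choice. Separated matrices are not good.

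*Step 3: sliding the rows apart.* For $\theta\geqslant0$ define
$$Y(\theta)_{\alpha\gamma}=\gamma-\gamma_\alpha+\alpha\theta\qquad(\alpha,\gamma=0,\dots,d).$$
In $Y(0)$ the entries in the positions $(\alpha,\gamma_\alpha)$ coincide. By (3) and (a), the corresponding elements $u_\alpha(J_\alpha)$ all lie in one set $S_i$. So $Y(0)$ is good. For $\theta>2d$ the matrix $Y(\theta)$ is separated. Hence
$$\theta^*=\sup\{\theta\geqslant0:\ Y(\theta)\text{ is good}\}$$
is finite.

Let $\eta$ be the least positive difference between entries of $Y(\theta^*)$. Add a number $\delta_\alpha$ to row $\alpha$ of $Y(\theta^*)$, where
$$\delta_0<\delta_1<\dots<\delta_d<\delta_0+\eta.\tag{4}$$
Strict inequalities between entries persist. Ties occur only between different rows, and the entry in the later row becomes the larger one. All choices (4) therefore give the same order type. It is the type of $Y(\theta)$ for $\theta$ slightly above $\theta^*$, so none of these matrices is good.

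Put $\varepsilon=\eta/t$, and choose a good $Y(\theta)$ with $\theta^*-\varepsilon<\theta\leqslant\theta^*$. For $j=1,\dots,t$, let $Y^j$ arise from $Y(\theta)$ by adding $j\varepsilon$ to every entry. Each $Y^j$ is good. For $j_0<\dots<j_d$, consider the matrix whose row $\alpha$ is row $\alpha$ of $Y^{j_\alpha}$. It arises from $Y(\theta^*)$ with
$$\delta_\alpha=j_\alpha\varepsilon-\alpha(\theta^*-\theta).$$
These numbers satisfy (4), so this matrix is not good.

The matrices $Y^1,\dots,Y^t$ have at most $t(d+1)^2$ distinct entries in all. Map these into $H$ by a strictly increasing map, and let $J_\alpha^j$ be the image of row $\alpha$ of $Y^j$. The array $e_{\alpha j}=u_\alpha(J_\alpha^j)$ satisfies (1) and (2). It has length $s+1$, a contradiction. $\square$

If the forbidden combinations are small, staircases with few rows already decide boundedness.

**Proposition 3.1.** *Let $1\leqslant k\leqslant d$. Then $s_k(\Gamma)\leqslant s_d(\Gamma)$. If every minimal subset of $E$ not in $\Gamma$ has at most $k+1$ elements, then $s_d(\Gamma)$ is bounded by a function of $d$ and $s_k(\Gamma)$.*

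*Proof.* Repeating the last row turns a $k$-staircase into a $d$-staircase.

Conversely, take a $d$-staircase. For each $j_0<\dots<j_d$, choose $k+1$ rows whose entries in (2) already form a set outside $\Gamma$. If the staircase is long enough in terms of $d$ and $t$, Ramsey's theorem gives $(t+1)d$ columns on which this choice is constant. Renumber them, and keep only the chosen rows and the columns $d,2d,\dots,td$.

There are at least $d-1$ discarded columns before, between and after the kept ones. So any increasing choice of kept columns for the kept rows extends to an increasing choice for all $d+1$ rows. The kept array is therefore a $k$-staircase of length $t$. $\square$

## 4. MATROID PATTERNS

In this section $\Gamma$ is the family of independent sets of a matroid of rank at least $d$, and $m$ is the largest size of a set of rank $d$. Given a $\Gamma$-system in $\mathbb R^d$ and $y\in\Omega$, put
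$$V(y)=\{e\in E:\ y\notin M_e\}.$$
The next proof uses the connectivity of matroid restrictions, an idea taken from [12]. The difference is that the independent set is prescribed in advance.

**Proposition 4.1.** *For every $B\in\Gamma$ there is $y\in M_B$ with $|V(y)|\leqslant m-d$.*

*Proof.* Suppose not. Then, for every $y\in\Omega$, the set $V(y)$ belongs to the upward closed family
$$\mathcal P=\{V\subset E:\ V\cap B\ne\emptyset\ \text{ or }\ |V|>m-d\}.$$
We construct a continuous self-map of $\Omega$ without a fixed point.

For $V\subset W\subset E$, let $[V,W]$ be the face of $[0,1]^E$ whose points equal $1$ on $V$ and $0$ outside $W$. The faces with $V\in\mathcal P$ form a cubical complex $Z$. By compactness,
$$\varepsilon=\min_{y\in\Omega}\ \max_{V\in\mathcal P}\ \min_{e\in V}\operatorname{dist}(y,M_e)>0.$$
The formula $\varphi_e(y)=\min\{1,\operatorname{dist}(y,M_e)/\varepsilon\}$ defines a Lipschitz map $\varphi:\Omega\to Z$ with
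$$\operatorname{supp}\varphi(y)\subset V(y).\tag{5}$$
Its image is compact and has Hausdorff dimension at most $d$.

Suppose the image lies in the $j$-skeleton of $Z$, with $j>d$. It misses a relative interior point of each $j$-face. Project each such face radially from that point onto its boundary. This is continuous on the image, Lipschitz on its part in each face, and does not enlarge supports. Repeating the step, we may assume that $\varphi$ is a continuous map into the $d$-skeleton $Z^{(d)}$ satisfying (5).

Let $\|\Gamma\|$ be the geometric realization of $\Gamma$, and let $\|\Gamma|_W\|$ be the subcomplex induced on $W$. Assign to each face $[V,W]$ of $Z^{(d)}$ a *carrier*: the simplex on $W\cap B$ if $V\cap B\ne\emptyset$, and $\|\Gamma|_W\|$ otherwise. A subface has the form $[V',W']$ with $V\subset V'\subset W'\subset W$, so its carrier is contained in that of $[V,W]$.

The carrier of a $j$-face is nonempty and $(j-1)$-connected. This is clear for a simplex. In the other case,
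$$|W|=|V|+j\geqslant m-d+j+1.$$
If $W$ had rank at most $j$, we could add at least $d-j$ elements to it and obtain a set of rank $d$ with more than $m$ elements. Hence its rank is at least $j+1$, and Proposition 2.5 applies. Extending over the skeleta in turn, we obtain a continuous map $\psi:Z^{(d)}\to\|\Gamma\|$ that sends each face into its carrier.

Finally, choose $z_S\in M_S$ for each nonempty $S\in\Gamma$. Let $\chi:\|\Gamma\|\to\Omega$ send the barycenter of $S$ to $z_S$ and be affine on the simplices of the barycentric subdivision. The simplex of a chain $S_0\subset\dots\subset S_l$ is mapped into $M_{S_0}$. Therefore
$$\chi\big(\|\Gamma|_W\|\big)\subset\bigcup_{e\in W}M_e.$$
By (5), the point $\chi(\psi(\varphi(y)))$ lies in $M_e$ for some $e\in V(y)$, so it differs from $y$. This contradicts Brouwer's theorem. $\square$

**Theorem 4.1.** *For $\Gamma$ and $m$ as above, every $\Gamma$-system in $\mathbb R^d$ has piercing number at most $\binom md$. For all $m\geqslant d$, equality holds for a polyhedral system over the uniform matroid of rank $d$ on $m$ elements.*

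*Proof.* We count by set pairs, following Alon–Kalai [1]; compare also Clarkson [7]. Let $V_1,\dots,V_N$ be those inclusion-minimal members of $\{V(y):y\in\Omega\}$ that have at most $m-d$ elements. Let $y_i$ be the lexicographically least point of $M_{E\setminus V_i}$. By minimality $V(y_i)=V_i$, so the points $y_i$ are distinct. Number them in increasing lexicographic order.

For $B\in\Gamma$, take $y$ as in Proposition 4.1. Some $V_i$ is contained in $V(y)$, and then $y_i\in M_B$. Thus $y_1,\dots,y_N$ pierce the system.

The set $L_i$ of points of $\Omega$ lexicographically below $y_i$ is convex and misses the nonempty set $M_{E\setminus V_i}$. By Helly's theorem there is $U_i\subset E\setminus V_i$ with $|U_i|\leqslant d$ and $L_i\cap M_{U_i}=\emptyset$. For $i<l$ we have $y_i\in L_l$, so $V_i\cap U_l\ne\emptyset$. Proposition 2.4 gives $N\leqslant\binom md$.

For equality, take $m$ hyperplanes in general position in $\mathbb R^d$. Their $d$-fold intersections are $\binom md$ distinct points. Let $\Omega$ be a cube containing these points, and let the sets $M_e$ be the sections of $\Omega$ by the hyperplanes. $\square$

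## 5. THE NUMBER OF MULTIPLIERS IN KUHN–TUCKER CONDITIONS

We now pass between systems of convex sets and Problem (VP).

**Proposition 5.1.** (a) *Every $\Gamma$-regular problem with $\dim\Lambda=d$ yields a $\Gamma$-system in $\mathbb R^d$ whose piercing number is at least the number of multipliers needed to serve all branches.*

(b) *Let $p\geqslant1$ and $q,r\geqslant0$ satisfy $p+q+r=d+1$. For every polyhedral $\Gamma$-system in $\mathbb R^d$ there is a finite-dimensional $\Gamma$-regular problem, with linear $f,g,h$ and all inequalities active, that needs as many multipliers as the piercing number of the system. In this problem every convex subcone of $T(C;\bar x)$ lies in a branch.*

*Proof.* (a) By Proposition 2.1, each branch $K_S$ is served by some $z_S\in\Lambda$. Let $\Omega\subset\Lambda$ be the convex hull of these points. All its points serve $K_0$. Let $M_e$ be the set of points of $\Omega$ that serve $K_e$. It is compact and convex, and $z_S\in M_S$. Every point of $M_S$ serves $K_S$, which proves (a).

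(b) The set $\Lambda$ has nonempty interior in the hyperplane $\Pi=\{\sum_k\lambda_k=1\}$ of $\mathbb R^{d+1}$. After an affine change of coordinates we may assume $\Omega\subset\Lambda$. Affine functions on $\Pi$ are restrictions of linear functions, so
$$M_e=\{y\in\Pi:\ \langle y,a_{ei}\rangle\geqslant0,\ i=1,\dots,n_e\}$$
for suitable $a_{ei}\in\mathbb R^{d+1}$. Put $X=\prod_e\mathbb R^{n_e}$, $\bar x=0$, and
$$C=\big\{x\geqslant0:\ \{e:x_e\neq0\}\in\Gamma\big\},\qquad(f,g,h)(x)=\sum_{e,i}x_{ei}\,a_{ei}.$$
Let $K_0=\{0\}$, and let $K_e$ be the nonnegative orthant of the factor $\mathbb R^{n_e}$. Then $T(C;0)=C=\bigcup_{S\in\Gamma}K_S$. For nonempty $S$, the multipliers serving $K_S$ are exactly the points of $M_S$. So the number of multipliers needed is the piercing number.

It remains to check regularity. Let $x\in K_S$ be feasible with $f(x)\leqslant0$, and take $y=(\lambda,\mu,\nu)\in M_S$. Then
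$$0\leqslant\langle y,(f,g,h)(x)\rangle\leqslant\langle\lambda,f(x)\rangle.$$
Since all $\lambda_k$ are positive, $f(x)=0$. Thus $0$ is efficient. Each $Q^i$ is a closed cone, so $T(Q^i;0)=Q^i$, and (A) follows from linearity. Condition (B) holds on the branches because all cones involved are polyhedral.

Finally, the support of a sum of points of $C$ is the union of their supports. Hence a convex subcone of $C$ contains a point whose support includes all the others, and it lies in the branch of that point. $\square$

**Theorem 5.1.** *For every pattern $\Gamma$ and every $d\geqslant1$,*
$$\frac{s_d(\Gamma)}d\leqslant N_d(\Gamma)\leqslant\Phi\big(d,s_d(\Gamma)\big),\qquad N_1(\Gamma)=s_1(\Gamma).$$
*In particular, for fixed $d$, the number $N_d$ is bounded on a class of patterns if and only if $s_d$ is. The lower bound holds already for linear data, with any $p\geqslant1$ and $q,r\geqslant0$ such that $p+q+r=d+1$.*

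*Proof.* The lower bound follows from Theorem 3.1 and Proposition 5.1(b). The upper bounds follow from Theorem 3.2 and Proposition 5.1(a). $\square$

For a simple graph $G$ on $E$, let $\Gamma_G$ be its family of independent sets. This is the pattern of the overlapping complementarity constraints "$x_e=0$ or $x_{e'}=0$", one for each edge $ee'$. For such constraints, problems with two objectives and no functional constraints decide boundedness in all other cases.

**Corollary 5.1.** *For a class of graphs, the following are equivalent:*

(i) *$N_1(\Gamma_G)$ is bounded on the class;*

(ii) *$N_d(\Gamma_G)$ is bounded on the class for some $d\geqslant1$;*

(iii) *$N_d(\Gamma_G)$ is bounded on the class for each fixed $d\geqslant1$.*

*If $G$ has no subgraph $K_{t,t}$, then $N_1(\Gamma_G)\leqslant2t-1$. Thus* (iii) *holds for planar graphs and for graphs of bounded degree.*

*Proof.* The equivalences follow from Theorem 5.1 and Proposition 3.1 with $k=1$. In a $1$-staircase, $e_{0j}$ is adjacent to $e_{1l}$ for $j<l$, but not for $j=l$. Hence the entries within each row are distinct. If the length is $2t$, the vertices $e_{01},\dots,e_{0t}$ and $e_{1,t+1},\dots,e_{1,2t}$ form the two sides of a $K_{t,t}$. $\square$

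**Theorem 5.2.** *Let the pattern $\Gamma$ be a matroid of rank at least $d$, and let $m$ be the largest size of a set of rank $d$. Then*
$$\frac md\leqslant N_d(\Gamma)\leqslant\binom md .$$
*For every $m\geqslant d$, the upper bound is attained by the uniform matroid of rank $d$ on $m$ elements.*

*Proof.* Take a set of rank $d$ with $m$ elements, and fill column $j$ of an array with its $j$-th element. This is a $d$-staircase, so Theorem 5.1 gives the lower bound. The other assertions follow from Theorem 4.1 and Proposition 5.1. $\square$

**Remark 5.1.** Suppose the pieces are divided into groups of sizes $n_i$, of which at most $k_i$ may be used, where $1\leqslant k_i\leqslant n_i$ and $\sum_ik_i\geqslant d$. Then Theorem 5.2 applies with
$$m=d+\max\Big\{\sum_{i\in J}(n_i-k_i):\ \sum_{i\in J}k_i\leqslant d\Big\},$$
the maximum being over sets $J$ of groups. For one group of size $n$ with bound $k$, we get $N_d=1$ for $d<k$ and $N_k=\binom nk$. So the equivalences in Corollary 5.1 do not extend to all patterns.

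**Remark 5.2.** (a) The lower bound of Theorem 5.1 is attained for every $d$. Let $\Gamma$ consist of the subsets of size at most one of an $n$-set. Then $N_d\leqslant n$, while filling $d$ columns with each element shows that $s_d\geqslant dn$.

(b) For fixed $d$, any valid function $\Phi(d,s)$ must grow at least like $s^d$. In a staircase for the uniform matroid of rank $d$ on $m$ elements, each column repeats some element in two rows. Among the columns $d,2d,\dots,(\lfloor s_d/d\rfloor-1)d$, no two can repeat the same element in the same two rows, since this would violate (2). Hence $s_d<d\big(m\binom{d+1}2+2\big)$, whereas $N_d=\binom md$. We do not know whether $\Phi$ can be taken polynomial in $s$ for $d\geqslant2$.

(c) The examples may use pieces of dimension greater than one. If the pieces are prescribed, the upper bounds remain valid, but no lower bound is claimed.

## REFERENCES

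1. N. Alon and G. Kalai, *A simple proof of the upper bound theorem*, European J. Combin. **6** (1985), 211–214.
2. N. Alon and D. J. Kleitman, *Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem*, Adv. Math. **96** (1992), 103–112.
3. I. Bárány, *A generalization of Carathéodory's theorem*, Discrete Math. **40** (1982), 141–152.
4. M. Benko and H. Gfrerer, *New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints*, Optimization **67** (2018), 1–23.
5. E. G. Birgin and J. M. Martínez, *A telescopic method with guaranteed B-stationarity for partitioned cardinality and complementarity constraints*, arXiv:2611.00897 (2026).
6. A. Björner, *The homology and shellability of matroids and geometric lattices*, in: Matroid Applications, Cambridge University Press, 1992, 226–283.
7. K. L. Clarkson, *A bound on local minima of arrangements that generalizes the upper bound theorem*, Discrete Comput. Geom. **10** (1993), 427–433.
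8. G. Fabiański, M. Pilipczuk, S. Siebertz and S. Toruńczyk, *Progressive algorithms for domination and independence*, STACS 2019, LIPIcs **126**, Article 27.
9. T. Fischer and M. E. Pfetsch, *Branch-and-cut for linear programs with overlapping SOS1 constraints*, Math. Program. Comput. **10** (2018), 33–68.
10. P. Frankl, *An extremal problem for two families of sets*, European J. Combin. **3** (1982), 125–127.
11. F. Harder, *A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints*, arXiv:2011.04474 (2020).
12. G. Kalai and R. Meshulam, *A topological colorful Helly theorem*, Adv. Math. **191** (2005), 305–311.
13. M. Kim and A. Lew, *Extensions of the colorful Helly theorem for $d$-collapsible and $d$-Leray complexes*, arXiv:2305.12360 (2023).
14. D. V. Luu and M. H. Nguyen, *On alternative theorems and necessary conditions for efficiency*, Optimization **58** (2009), 49–62. Theorem numbers refer to the preprint version.
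15. T. Maeda, *Constraint qualifications in multiobjective optimization problems: Differentiable case*, J. Optim. Theory Appl. **80** (1994), 483–500.
16. J.-S. Pang and M. Fukushima, *Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints*, Comput. Optim. Appl. **13** (1999), 111–136.
17. K. Purbhoo, *A Nullstellensatz for amoebas*, Duke Math. J. **141** (2008), 407–445.
18. H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res. **25** (2000), 1–22.
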